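# The Exact Price of Adaptivity for Matrix Mechanisms with Discrete Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Denisov, McMahan, Rush, Smith and Thakurta proved that a Gaussian matrix mechanism keeps its privacy guarantee on adaptive streams, whatever the factorization. We determine how far this theorem extends to the discrete Gaussian, the standard substitute for Gaussian noise in exact arithmetic. The Rényi guarantee survives unchanged at every integer order and can fail at every other order. We compute the worst case at all orders. In particular, the nonadaptive guarantee of $\rho$-zCDP becomes $\rho\big(1+\prod_{j\ge1}\tanh^2(j\rho)\big)$-zCDP, and this is optimal. For single participation we determine the worst case of the whole $(\varepsilon,\delta)$ curve, and show that Honaker's fully efficient tree mechanism attains it in the limit.

## 1 Introduction and background

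The matrix mechanism [2] answers a linear query $\mathbf G\mapsto\mathbf{AG}$ by choosing a factorization $\mathbf A=\mathbf{BC}$ and releasing

$$\mathbf B(\mathbf{CG}+\mathbf Z)=\mathbf{AG}+\mathbf{BZ},\tag{1}$$

where $\mathbf Z$ has independent entries. If $\mathbf A$ is lower triangular, the rows of (1) can be released as the rows of $\mathbf G$ arrive. Later inputs may then depend on earlier outputs, and the privacy proof must allow for this.

Denisov et al. [1, Theorem 2.1] showed that for Gaussian $\mathbf Z$ such adaptivity costs nothing, even if $\mathbf B$ and $\mathbf C$ are not triangular. This justifies running offline factorizations on a stream. One example is Honaker's fully efficient tree estimator [3], called `Honaker Full` in [1]. Their proof rotates the factorization into triangular form, which leaves the law of the noise unchanged.

Computers cannot sample real Gaussians, and floating-point approximations to continuous noise can destroy privacy [4]. Denisov et al. flag finite precision as a remaining concern [1, Appendix B]. The usual remedy is to use integer data and the *discrete Gaussian* $\mathcal N_{\mathbb Z}(0,\sigma^2)$, which gives $z\in\mathbb Z$ mass proportional to $e^{-z^2/2\sigma^2}$ [5, 6]. On nonadaptive integer queries it has the same zero-concentrated DP (zCDP, [7]) guarantee as the real Gaussian [5]. But it is not rotation invariant, and early outputs can reveal residues of the noise that protects later inputs. How much of the adaptive guarantee remains?

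**Prior approaches.** Jain et al. [8] formalized the adaptive model. Nonadaptive privacy does not imply adaptive privacy in general. There is a counterexample with specially designed dependent noise in [1], and Bun, Gaboardi and Wagaman [9] separate the two models. Positive results cover pure DP and real Gaussian noise [1]. They also cover mechanisms that add fresh noise to causally computed queries [10, 11], and hence lower-triangular $\mathbf C$. We know of no earlier adaptive analysis of the discrete Gaussian for general factorizations.

We use the classical fact, due to Stieltjes [12], that a lognormal law is not determined by its moments. Chihara [13] and Leipnik [14] gave discrete laws with the same moments. The problem with both positive and negative moments, including its extremal solutions, is studied in [15, 16]. Bounding expectations by Hermite interpolation is the method of Markov and Krein [17]. We prove the inequalities we need, but the ideas behind them come from that literature. Our contribution is to show that adaptive privacy reduces to this moment problem and that an adversary can realize its extremal solutions.

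**Contributions.** We show that every discrete Gaussian matrix mechanism keeps its Rényi guarantee at integer orders on adaptive streams (Section 2). The proof replaces rotations of Euclidean space by shears of the lattice.

We then find the exact worst case at every order, and hence the optimal zCDP parameter (Section 3). A family of $3\times3$ factorizations gives the matching lower bound. The loss is 9% at $\rho=1/2$ and 53% at $\rho=1$, and it tends to a factor of two as $\rho$ grows.

For single participation, the setting of the applications in [1], we find the worst case of every $f$-divergence (Section 4). With discrete noise, `Honaker Full` violates its nonadaptive zCDP guarantee already on streams of length two. Finally, we show that a slightly finer noise grid makes the loss negligible (Section 5).

**Notation and conventions.** Throughout, $\mathbf A\in\mathbb R^{n\times n}$ is invertible and lower triangular, $\mathbf C\in\mathbb Z^{m\times n}$, and streams lie in $\mathbb Z^{n\times d}$. The neighbor relation is any symmetric relation for which neighbors satisfy $\|\mathbf C(\mathbf G-\mathbf H)\|_F\le\kappa$. Unless stated otherwise, $\mathbf Z\sim\mathcal N_{\mathbb Z}(0,\sigma^2)^{m\times d}$. We call

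$$\rho=\kappa^2/(2\sigma^2)$$

the *nominal parameter* of the mechanism.

For laws $P,Q$ with likelihood ratio $L=dP/dQ$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_QL^\alpha$. The guarantee $\rho$-zCDP requires $D_\alpha\le\alpha\rho$ for all $\alpha>1$. The guarantee $(\varepsilon,\delta)$-DP requires $\mathbb E_Q(L-e^\varepsilon)_+\le\delta$. Nonadaptively, (1) is $\rho$-zCDP [5]. Proofs are in the appendices.

## 2 Lattice noise on adaptive streams

We use the privacy game of [1, 8]. At step $t$ the adversary, having seen the earlier outputs, submits row $t$ of two streams $\mathbf G$ and $\mathbf H$. The completed streams must be equal or neighboring. The mechanism runs on one of them throughout.

Let $P$ and $Q$ be the laws of the adversary's view when the mechanism runs on $\mathbf G$ and on $\mathbf H$, respectively. The adversary may swap the two streams, so it suffices to bound divergences of $P$ from $Q$.

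**Definition 2.1.** A positive random variable $L$ has *$\rho$-lognormal moments* if $\mathbb EL^k=e^{\rho k(k-1)}$ for every $k\in\mathbb Z$.

The likelihood ratio of the real Gaussian mechanism satisfies this identity for every real $k$. The next theorem says that the integer cases survive discretization and adaptivity together.

**Theorem 2.2.** Fix a mechanism with nominal parameter $\rho$ and an adaptive adversary. There is a variable $\tilde L$ with $\rho$-lognormal moments such that

$$\mathbb E_Qf(dP/dQ)\le\mathbb Ef(\tilde L)$$

for every convex $f:(0,\infty)\to[0,\infty)$. In particular, $D_\alpha(P\|Q)\le\alpha\rho$ for every integer $\alpha\ge2$.

The adversary's shift $\boldsymbol\Delta=\mathbf C(\mathbf G-\mathbf H)$ is a function of the noise $\mathbf Y$. The key observation is that $\mathbf Y\mapsto\mathbf Y-k\boldsymbol\Delta(\mathbf Y)$ nevertheless permutes the lattice, for every integer $k$. This also gives a bound for other noise laws.

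**Proposition 2.3.** Let the entries of $\mathbf Z$ be independent with a positive mass function $e^{-V}$ on $\mathbb Z$. Suppose that $V(z+1)-2V(z)+V(z-1)\le\beta$ for all $z$. Then $D_k(P\|Q)\le k\beta\kappa^2/2$ for every adaptive adversary and every integer $k\ge2$.

Some hypothesis on the noise is needed. For general independent noise, nonadaptive zCDP gives no adaptive protection.

**Proposition 2.4.** For all $\rho,\eta>0$, some matrix mechanism with independent discrete Laplace noise is nonadaptively $\rho$-zCDP, yet admits an adaptive adversary with $\mathrm{TV}(P,Q)\ge1-\eta$.

## 3 The optimal adaptive guarantee

Define

$$\Gamma_\rho(\alpha)=\prod_{j\ge1}\left(1+\frac{|\sin\pi\alpha|}{\cosh\big((2j-1)\pi^2/(4\rho)\big)}\right).$$

This equals $1$ at integers and exceeds $1$ elsewhere.

**Theorem 3.1.** For every $\rho>0$ and $\alpha>1$, the supremum of $D_\alpha(P\|Q)$ over mechanisms with nominal parameter $\rho$ and adaptive adversaries is

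$$\alpha\rho+\frac{\log\Gamma_\rho(\alpha)}{\alpha-1}.\tag{2}$$

The least $\rho^\star$ for which all these mechanisms are adaptively $\rho^\star$-zCDP is

$$\rho^\star=\rho\Big(1+\prod_{j\ge1}\tanh^2(j\rho)\Big).\tag{3}$$

| $\rho$ | 0.25 | 0.5 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho^\star/\rho$ | 1.001 | 1.090 | 1.533 | 1.928 | $\to2$ |

Two laws are extremal. For $s\in\{+1,-1\}$, let $u_s$ take values $u\in2\mathbb Z+s/2$ with mass proportional to $e^{-\rho u^2}$, and put

$$L_s=e^{\rho(2u_s-1)}.$$

Translation by an integer maps $2\mathbb Z+s/2$ either to itself or to its mirror image, and both have the same Gaussian mass. Hence $L_+$ and $L_-$ have $\rho$-lognormal moments.

For a fixed shift of norm $\kappa$, the privacy loss always has atoms at spacing $2\rho$. The atoms of $\log L_s$ are $4\rho$ apart. An adaptive adversary can produce this wider spacing.

**Theorem 3.2.** Let $n=m=3$, let $M$ be a positive even integer, and let

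$$\mathbf C=\begin{pmatrix}0&0&1\\0&-1&1\\1&-M&2M\end{pmatrix},\qquad\mathbf B=\mathbf A\mathbf C^{-1}.$$

Call two streams neighbors if they differ in one column, by $\pm(0,1,0)^\top$ or $\pm(0,1,1)^\top$. Take $\kappa^2=M^2+1$ and $\sigma^2=\kappa^2/(2\rho)$. For each sign $s$ there is an adversary for which the law of $dP/dQ$ under $Q$ converges to that of $L_s$, as $d\to\infty$ and then $M\to\infty$.

Here a user adds one to a counter at step 2 and may do so again at step 3. The two choices shift the noise in nearly opposite directions. The first output lets the adversary select a counter whose noise is offset by half a shift. The second reveals a parity, which determines the better direction.

The same examples are extremal for approximate DP along a sequence of values of $\varepsilon$. Let $\delta^\star(\varepsilon)$ be the supremum of $\mathbb E_Q(dP/dQ-e^\varepsilon)_+$ over the mechanisms and adversaries of Theorem 3.1. Let $\bar\delta(\varepsilon)=\max_s\mathbb E(L_s-e^\varepsilon)_+$.

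**Theorem 3.3.** For every integer $j$, there is an $\varepsilon_j\in[2\rho(j-1),2\rho(j+1)]$ with $\delta^\star(\varepsilon_j)=\bar\delta(\varepsilon_j)$. For every real $\varepsilon$,

$$\bar\delta(\varepsilon)\le\delta^\star(\varepsilon)\le\bar\delta(\varepsilon-6\rho).$$

## 4 Single participation and tree aggregation

Now suppose that neighbors differ in only one row, as in [1, Definition 3.1]. Let $f\ge0$ be convex on $(0,\infty)$ with $f(1)=0$, and define

$$\theta_\rho(c)=\sum_{u\in c+\mathbb Z}e^{-\rho u^2},\qquad F_f(\rho,c)=\frac1{\theta_\rho(c)}\sum_{u\in c+\mathbb Z}e^{-\rho u^2}f\big(e^{\rho(2u-1)}\big).$$

Thus $F_f(\rho,c)$ is the $f$-divergence caused by a unit shift of a Gaussian restricted to $c+\mathbb Z$.

`Honaker Full` uses a complete binary tree with $\ell$ levels and $n=2^{\ell-1}$ leaves. The rows of $\mathbf C$ indicate the leaves below each node, $\mathbf A$ is the prefix-sum matrix, and $\mathbf B=\mathbf A\mathbf C^\dagger$ [1, Appendix C]. We run it on $d$ counters, with neighbors differing by one in a single entry. Then $\kappa^2=\ell$.

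**Theorem 4.1.** Over single-participation mechanisms with nominal parameter $\rho$ and adaptive adversaries,

$$\sup\mathbb E_Qf(dP/dQ)=\sup_{c\in[0,1)}F_f(\rho,c).$$

Against `Honaker Full` with $\ell\ge2$ levels and any integer $i$, an adversary achieves $F_f(\rho,i/\ell)$ in the limit $d\to\infty$. This mechanism therefore approaches the supremum as $\ell\to\infty$.

Taking $f(x)=(x-e^\varepsilon)_+$ gives the optimal $\delta$ at every $\varepsilon\ge0$. Taking $f(x)=x^\alpha-1-\alpha(x-1)$ shows that offset $c$ yields Rényi divergence

$$\alpha\rho+\frac1{\alpha-1}\log\frac{\theta_\rho(c-\alpha)}{\theta_\rho(c)}.\tag{4}$$

The function $\theta_\rho$ is minimized exactly on $\mathbb Z+1/2$, by (5) below. So at $c=1/2$, which is available for $n=2$, the value (4) exceeds $\alpha\rho$ at every non-integer order.

**Remark.** As $\alpha\downarrow1$, (4) tends to $\rho-\theta_\rho'(c)/\theta_\rho(c)$. Take $n=2048$ and noise multiplier $\sigma/\kappa=0.341$, as in one setting of [1]. Then $\ell=12$ and $\rho\approx4.30$, while $c=1/4$ gives approximately $5.57$. This concerns integer counters with discrete noise. It does not affect the Gaussian guarantees proved in [1].

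## 5 Refining the noise grid

The attacks use a noise grid as coarse as the queries. Refining it reduces the loss rapidly, with no change to $\sigma$ or to the factorization.

**Proposition 5.1.** Let $R$ be a positive integer. Draw each noise entry from $R^{-1}\mathbb Z$ with mass proportional to $e^{-z^2/2\sigma^2}$. Then (1) is adaptively zCDP with parameter

$$\rho+\frac\rho R\prod_{j\ge1}\tanh^2(j\rho/R^2).$$

At $\rho=1$, the excess is below $10^{-3}$ for $R=2$ and below $10^{-15}$ for $R=4$.

## 6 Conclusions

Replacing Gaussian noise by discrete Gaussian noise in a streaming matrix mechanism is safe for any factorization if privacy is accounted at integer Rényi orders. A zCDP claim for general factorizations requires the correction (3), which a finer noise grid makes negligible.

Two cases remain open. For general neighbor relations, we have determined $\delta^\star(\varepsilon)$ exactly only at the points $\varepsilon_j$. For multiple participations with a separate norm bound on each, our upper bounds apply, but we do not know the exact worst case.

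## References

[1] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS, 2022.

[2] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. VLDB Journal, 2015.

[3] J. Honaker. Efficient use of differentially private binary trees. TPDP, 2015.

[4] I. Mironov. On significance of the least significant bits for differential privacy. CCS, 2012.

[5] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS, 2020.

[6] P. Kairouz, Z. Liu, T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML, 2021.

[7] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[8] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. arXiv:2112.00828.

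[9] M. Bun, M. Gaboardi, C. Wagaman. Separating oblivious and adaptive differential privacy under continual observation. arXiv:2603.11029.

[10] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[11] T-H. H. Chan, E. Shi, M. Zhao, M. Zhou. Continual learning with participation privacy: an auditable buffering-aggregation recipe. arXiv:2607.07209.

[12] T. J. Stieltjes. Recherches sur les fractions continues. Ann. Fac. Sci. Toulouse, 1894.

[13] T. S. Chihara. A characterization and a class of distribution functions for the Stieltjes–Wigert polynomials. Canad. Math. Bull., 1970.

[14] R. Leipnik. The lognormal distribution and strong non-uniqueness of the moment problem. Theory Probab. Appl., 1981.

[15] W. B. Jones, W. J. Thron, H. Waadeland. A strong Stieltjes moment problem. Trans. Amer. Math. Soc., 1980.

[16] S. C. Cooper, W. B. Jones, W. J. Thron. Asymptotics of orthogonal L-polynomials for log-normal distributions. Constr. Approx., 1992.

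[17] S. Karlin, W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[18] C. Peikert. An efficient and parallel Gaussian sampler for lattices. CRYPTO, 2010.

[19] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*, Chapter XIX.

## Appendix A. Theta function identities

For $0<q<1$ and $x\ne0$, Jacobi's triple product is

$$\sum_{i\in\mathbb Z}q^{i^2}x^i=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}x)(1+q^{2j-1}/x).$$

We also use two standard consequences, due to Jacobi and Gauss [19]:

$$\sum_{i\ge0}(-1)^i(2i+1)q^{i(i+1)/2}=\prod_{j\ge1}(1-q^j)^3,\qquad\sum_{i\ge0}q^{i(i+1)/2}=\prod_{j\ge1}(1-q^j)(1+q^j)^2.$$

Poisson summation gives $\theta_\rho(c)=\sqrt{\pi/\rho}\sum_ke^{-\pi^2k^2/\rho}\cos(2\pi kc)$. By the triple product, there is a constant $K_\rho>0$ such that

$$\theta_\rho(c)=K_\rho\prod_{j\ge1}\left(1+\frac{\cos2\pi c}{\cosh((2j-1)\pi^2/\rho)}\right).\tag{5}$$

Completing the square and applying (5), we get for every real $\alpha$

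$$\frac{\mathbb EL_s^\alpha}{e^{\rho\alpha(\alpha-1)}}=\frac{\theta_{4\rho}(s/4-\alpha/2)}{\theta_{4\rho}(s/4)}=\prod_{j\ge1}\left(1+\frac{s\sin\pi\alpha}{\cosh\big((2j-1)\pi^2/(4\rho)\big)}\right).\tag{6}$$

## Appendix B. Proofs for Section 2

Fix the adversary's coins. They are part of its view and have the same law on both sides, so we may average over them at the end.

Put $\mathbf W=\mathbf A^{-1}\mathbf B$, so that $\mathbf{WC}=\mathbf I$. For $\mathbf Y\in\mathbb Z^{m\times d}$, run the game on side $\mathbf H$ with noise $\mathbf Y$. Define

$$\mathbf U(\mathbf Y)=\mathbf G-\mathbf H,\qquad\boldsymbol\Delta(\mathbf Y)=\mathbf C\mathbf U(\mathbf Y).$$

The output is $\mathbf A(\mathbf H+\mathbf{WY})$. The matrix $\mathbf A$ is invertible and lower triangular, and the adversary knows the rows it has submitted. By induction, the first $t$ outputs and the first $t$ rows of $\mathbf{WY}$ determine each other. In particular, *row $t$ of $\mathbf U(\mathbf Y)$ depends only on rows $1,\dots,t-1$ of $\mathbf{WY}$.*

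**Lemma B.1.** For each $k\in\mathbb Z$, the map $T_k(\mathbf Y)=\mathbf Y-k\boldsymbol\Delta(\mathbf Y)$ is a bijection of $\mathbb Z^{m\times d}$.

*Proof.* Suppose that $T_k(\mathbf Y)=T_k(\mathbf Y')$. Multiplying by $\mathbf W$ gives

$$\mathbf{WY}-k\mathbf U(\mathbf Y)=\mathbf{WY}'-k\mathbf U(\mathbf Y').$$

If $\mathbf{WY}$ and $\mathbf{WY}'$ agree before row $t$, then the two values of $\mathbf U$ agree in row $t$. Hence $\mathbf{WY}$ and $\mathbf{WY}'$ also agree in row $t$. By induction $\mathbf U(\mathbf Y)=\mathbf U(\mathbf Y')$, and so $\mathbf Y=\mathbf Y'$.

For surjectivity, start from any lattice point $\mathbf Y^0$ and set

$$\mathbf Y^t=\mathbf Y^{t-1}+k\,\mathbf C_{[:,t]}\,\mathbf U(\mathbf Y^{t-1})_{[t,:]},\qquad t=1,\dots,n.$$

Step $t$ stays in the lattice and changes only row $t$ of $\mathbf{WY}$. Thus $\mathbf U(\mathbf Y^n)_{[t,:]}=\mathbf U(\mathbf Y^{t-1})_{[t,:]}$ for every $t$. Summing the steps gives $T_k(\mathbf Y^n)=\mathbf Y^0$. ∎

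Let $p$ be the mass function of $\mathbf Z$. On side $\mathbf G$ the output is $\mathbf{AH}+\mathbf{BY}$, where $\mathbf Y=\mathbf Z+\mathbf C(\mathbf G-\mathbf H)$. This is exactly the transcript of side $\mathbf H$ with noise $\mathbf Y$, so $T_1(\mathbf Y)=\mathbf Z$.

On both sides, therefore, the view is the same function of a lattice point $\mathbf Y$. Its mass function is $p(\mathbf Y)$ on side $\mathbf H$ and $p(T_1\mathbf Y)$ on side $\mathbf G$. Consequently

$$\frac{dP}{dQ}=\mathbb E[L(\mathbf Y)\mid\mathbf{WY}],\qquad L(\mathbf Y)=\frac{p(\mathbf Y-\boldsymbol\Delta(\mathbf Y))}{p(\mathbf Y)},\qquad\mathbf Y\sim p.\tag{7}$$

**Proof of Theorem 2.2.** Put $r(\mathbf Y)=\|\boldsymbol\Delta(\mathbf Y)\|_F^2/(2\sigma^2)\le\rho$. For discrete Gaussian noise,

$$\log L=\langle\boldsymbol\Delta,\mathbf Y\rangle/\sigma^2-r.$$

Completing the square gives $p(\mathbf Y)L^ke^{-rk(k-1)}=p(T_k\mathbf Y)$. Summing over $\mathbf Y$ and using Lemma B.1, we obtain

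$$\mathbb E\big[L^ke^{-rk(k-1)}\big]=1\qquad(k\in\mathbb Z).\tag{8}$$

Let $\xi$ be an independent standard normal variable, and set

$$\tilde L=L\exp\big(\sqrt{2(\rho-r)}\,\xi-(\rho-r)\big).$$

For every real $k$, we have $\mathbb E[\tilde L^k\mid\mathbf Y]=L^ke^{(\rho-r)k(k-1)}$. By (8), $\tilde L$ has $\rho$-lognormal moments. The case $k=1$ and (7) give $dP/dQ=\mathbb E[\tilde L\mid\mathbf{WY}]$. Jensen's inequality finishes the proof. ∎

**Proof of Proposition 2.3.** The function $V(z)-\beta z^2/2$ is concave on $\mathbb Z$. Apply concavity at $y-\Delta=\frac1k(y-k\Delta)+(1-\frac1k)y$ to get

$$-kV(y-\Delta)+(k-1)V(y)\le-V(y-k\Delta)+\tfrac\beta2k(k-1)\Delta^2.$$

Summing over entries gives $p(\mathbf Y)L(\mathbf Y)^k\le e^{\beta k(k-1)\kappa^2/2}p(T_k\mathbf Y)$. Now sum over $\mathbf Y$, and apply Lemma B.1 and (7). ∎

**Proof of Proposition 2.4.** Let $\mathbf C$ be $n\times n$ with columns $\mathbf e_1,\dots,\mathbf e_{n-1},\mathbf 1$, and let $\mathbf B=\mathbf{AC}^{-1}$. Neighbors differ by one in a single entry. Give each noise entry mass proportional to $e^{-\lambda|z|}$, where $\lambda=\sqrt{2\rho/n}$.

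A unit shift of one noise entry is $\lambda$-DP, and hence $\lambda^2/2$-zCDP [7]. At most $n$ entries shift, so the mechanism is nonadaptively $\rho$-zCDP.

The adversary submits zeros for $n-1$ steps. For each column $z$ of $\mathbf Z$, it learns $z_i-z_n$ for all $i<n$. With probability tending to one as $d\to\infty$, all these differences vanish in some column. The adversary changes the first such column at step $n$.

Conditionally on the past, $z_n$ in that column has mass proportional to $e^{-n\lambda|z_n|}$. Its total variation distance from its unit shift is $\tanh(n\lambda/2)=\tanh\sqrt{\rho n/2}$. Take $n$ large, and then $d$ large. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Theorem 3.2

The two allowed differences have images $(0,-1,-M)^\top$ and $(1,0,M)^\top$ under $\mathbf C$. Both have squared norm $\kappa^2$. For a column $y$ of $\mathbf Y$, the corresponding column $x=\mathbf C^{-1}y$ of $\mathbf{WY}$ is

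$$x_1=y_3-M(y_1+y_2),\qquad x_2=y_1-y_2,\qquad x_3=y_1.$$

Thus $x_1\equiv y_3\pmod M$ and $x_1-Mx_2\equiv y_3\pmod{2M}$.

The adversary keeps $\mathbf H=0$. The entries of $\mathbf G$ are zero except as follows.

1. After the first output, it selects the first column with $x_1\equiv M/2\pmod M$. If there is none, it makes no change.
2. At step 2, it puts a one in that column. From the second output it learns $v=y_3/M\in\mathbb Z+1/2$ modulo $2$.
3. At step 3, it puts another one in that column exactly when $v\in2\mathbb Z+s/2$.

On side $\mathbf H$, a column is selected with probability tending to one as $d\to\infty$. Selection depends only on the third row of $\mathbf Y$. So $y_1$ and $y_2$ retain their original laws, and $v$ has mass proportional to $\exp(-\rho v^2M^2/(M^2+1))$ on $\mathbb Z+1/2$.

Since $\mathbf W$ is invertible, (7) gives $dP/dQ=e^{\rho(2u-1)}$, where

$$u=\frac{\langle\boldsymbol\Delta,\mathbf Y\rangle}{\kappa^2}=\begin{cases}(M^2v+y_1)/(M^2+1),&v\in2\mathbb Z+s/2,\\(-M^2v-y_2)/(M^2+1),&v\in2\mathbb Z-s/2.\end{cases}$$

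As $M\to\infty$, the variables $y_1/M^2$ and $y_2/M^2$ tend to zero in probability, because $\sigma=O(M)$. Negation maps $2\mathbb Z-s/2$ onto $2\mathbb Z+s/2$ and preserves the weights. Hence $u$ converges in law to $u_s$. ∎

By Fatou's lemma for convergence in law, every continuous $f\ge0$ therefore satisfies

$$\sup\mathbb E_Qf(dP/dQ)\ge\max_s\mathbb Ef(L_s).\tag{9}$$

### C.2 Proof of Theorem 3.1

Put $R_k=e^{\rho(2k-1)}$. Call a holomorphic function $h$ on $\mathbb C\setminus\{0\}$ *admissible* if, for some constant $K$,

$$\max_{|x|=R_k}|h(x)|\le Ke^{\rho k^2-\rho|k|}\qquad(k\in\mathbb Z).\tag{10}$$

**Lemma C.1.** If $h$ is admissible, then $\mathbb Eh(L)$ is the same for all $L$ with $\rho$-lognormal moments.

*Proof.* Write $h(x)=\sum_{k\in\mathbb Z}a_kx^k$. Cauchy's estimate on $|x|=R_k$ gives

$$|a_k|\,\mathbb EL^k\le Ke^{\rho k^2-\rho|k|}\,e^{-\rho k(2k-1)}\,e^{\rho k(k-1)}=Ke^{-\rho|k|}.$$

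These bounds are summable, so $\mathbb Eh(L)=\sum_ka_ke^{\rho k(k-1)}$. ∎

Set $q=e^{-2\rho}$ and define

$$\Theta(x)=\prod_{j\ge1}(1-q^{2j-1}x)(1-q^{2j-1}/x),\qquad w_+(x)=\Theta(x/q)^2,\qquad w_-(x)=x\,\Theta(x)^2.$$

The atoms of $L_+$ are the even powers of $q$, and those of $L_-$ are the odd powers. So the zeros of $w_s$ are exactly the atoms of $L_s$, and each is double. Both functions are nonnegative on the positive axis. On the negative axis, $w_+>0$ and $w_-<0$.

Below, $K$ denotes constants independent of $x$ and $k$. By the triple product,

$$|\Theta(x)|\le\Theta(-|x|)=K\sum_{i\in\mathbb Z}e^{-2\rho i^2}|x|^i\le K\exp\big((\log|x|)^2/(8\rho)\big).$$

For both signs, it follows that

$$\max_{|x|=R_k}|w_s(x)|\le|w_s(-R_k)|\le Ke^{\rho k^2+\rho k}.\tag{11}$$

**Lemma C.2.** If $L$ has $\rho$-lognormal moments and $r>0$, then

$$\mathbb E\frac1{L_++r}\le\mathbb E\frac1{L+r}\le\mathbb E\frac1{L_-+r}.$$

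*Proof.* The function

$$h(x)=\frac{1-w_s(x)/w_s(-r)}{x+r}$$

has a removable singularity at $-r$. For all large $|k|$, we have $|x+r|^{-1}\le K\min(1,e^{-2\rho k})$ on $|x|=R_k$. By (11), $h$ is admissible.

Since $w_s(L_s)=0$, Lemma C.1 gives $\mathbb Eh(L)=\mathbb E[1/(L_s+r)]$. Equivalently,

$$\mathbb E\frac1{L+r}-\mathbb E\frac1{L_s+r}=\frac1{w_s(-r)}\,\mathbb E\frac{w_s(L)}{L+r}.$$

The right side is nonnegative for $s=+1$ and nonpositive for $s=-1$. ∎

Write a non-integer $\alpha>0$ as $k+\beta$, with $k\ge0$ an integer and $0<\beta<1$. For $x>0$,

$$x^\alpha=\frac{\sin\pi\beta}\pi\int_0^\infty\frac{x^{k+1}}{x+r}\,r^{\beta-1}\,dr.$$

The function $x^{k+1}/(x+r)$ is a polynomial in $x$ plus $(-r)^{k+1}/(x+r)$. The expectation of the polynomial is fixed by the moments. By Lemma C.2, the expectation of the remaining term is maximized by $L_s$ with $s=(-1)^k$, for all $r$ simultaneously. Tonelli's theorem and (6) now give

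$$\mathbb EL^\alpha\le\mathbb EL_s^\alpha=e^{\rho\alpha(\alpha-1)}\Gamma_\rho(\alpha)\tag{12}$$

for every $L$ with $\rho$-lognormal moments. At integers, (12) holds with equality by definition. Theorem 2.2 and (12) prove that (2) is an upper bound, and (9) proves that it is sharp.

It remains to prove (3). Put

$$g(\rho)=\pi\sum_{j\ge1}\operatorname{sech}\big((2j-1)\pi^2/(4\rho)\big).$$

Since $\log(1+x)\le x$ and $|\sin\pi\alpha|\le\pi(\alpha-1)$, the value (2) is at most $\alpha\rho+g(\rho)$. It tends to $\rho+g(\rho)$ as $\alpha\downarrow1$. Hence $\rho^\star=\rho+g(\rho)$.

Differentiate the logarithm of (6) at $\alpha=0$ with $s=+1$. This gives $g(\rho)=2\rho\,\mathbb Eu_+$. The points of $2\mathbb Z+1/2$ are $(-1)^i(i+1/2)$ for $i\ge0$. By the identities of Appendix A,

$$g(\rho)=\rho\,\frac{\sum_{i\ge0}(-1)^i(2i+1)q^{i(i+1)/2}}{\sum_{i\ge0}q^{i(i+1)/2}}=\rho\prod_{j\ge1}\Big(\frac{1-q^j}{1+q^j}\Big)^2=\rho\prod_{j\ge1}\tanh^2(j\rho).\qquad∎$$

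### C.3 Proof of Theorem 3.3

The inequality $\bar\delta\le\delta^\star$ follows from (9). Fix $j$. The points $a=e^{2\rho(j-1)}$ and $b=e^{2\rho(j+1)}$ are consecutive atoms of $L_s$ for one sign $s$. We construct $t\in[a,b]$ and an admissible $h$ such that $h(x)\ge(x-t)_+$ for all $x>0$, with equality at every atom of $L_s$.

*Interpolation.* Let $w_N$ be $w_s$ with the product defining $\Theta$ cut off after $N$ terms. It has $2N$ double zeros, which we call nodes. Its exponents range from some integer $e$ to $e+4N$. Take $N\ge2$ large enough that $a$ and $b$ are nodes.

We seek a Laurent polynomial $\varphi_N$, with exponents in $[e,e+4N-2]$, and a number $t_N$ satisfying two conditions:

- At each node $y\le a$, we have $\varphi_N(y)=\varphi_N'(y)=0$.
- At each node $y\ge b$, we have $\varphi_N(y)=y-t_N$ and $\varphi_N'(y)=1$.

These are $4N$ linear equations in $4N$ unknowns. For a solution of the homogeneous system, $\varphi_N'$ vanishes at each node and between consecutive nodes on the same side. That gives $4N-2$ positive zeros. But $\varphi_N'$ has at most $4N-2$ monomials, so it vanishes identically by Descartes' rule of signs. The homogeneous solution is therefore zero, and the system is solvable.

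*Majorization.* By Rolle's theorem, $\varphi_N'=0$ at the left nodes and at a point between each consecutive pair of them. Likewise $\varphi_N'=1$ at the right nodes and between them. A second application gives $4N-4$ zeros of $\varphi_N''$, strictly interlacing these points on each side.

The function $\varphi_N''$ is nonzero and has at most $4N-3$ monomials. So these zeros are simple, and there are no other positive zeros. In particular $\varphi_N''>0$ on $[a,b]$, where $\varphi_N'$ rises from $0$ to $1$.

The sign of $\varphi_N''$ alternates along the listed points on each side, so it is positive at every node. By Rolle's theorem again, $\varphi_N$ has no other critical points in $(0,b]$, and $\varphi_N(x)-x$ has none in $[a,\infty)$. Each function thus attains its minimum over that interval at the nodes on its side. Hence

$$\varphi_N\ge0\ \text{ on }(0,b],\qquad\varphi_N(x)\ge x-t_N\ \text{ on }[a,\infty).$$

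Evaluating at $b$ and $a$ gives $t_N\in[a,b]$. Therefore $\varphi_N(x)\ge(x-t_N)_+$ for all $x>0$.

*Passing to the limit.* The rational function $\varphi_N/w_N$ is regular at zero and at the left nodes, and it vanishes at infinity. It is therefore the sum of its principal parts at the right nodes $y_i=be^{4\rho i}$, $i\ge0$. These equal the principal parts of $(x-t_N)/w_N(x)$. With $\eta=(1-e^{-\rho})/2$ and $|x|=R_k$, we get

$$\frac{\varphi_N(x)}{w_N(x)}=\sum_i\frac1{2\pi\sqrt{-1}}\oint_{|z-y_i|=\eta y_i}\frac{z-t_N}{w_N(z)(x-z)}\,dz.$$

In the next estimates, $c>0$ depends only on $\rho$ and $j$. The radius $R_k$ differs from every node by a factor of at least $e^\rho$, so $|x-z|\ge c(1+|x|)$ on each contour.

On the $i$th contour we also have $|w_N(z)|\ge ce^{ci^2}$. Indeed, the factors for the preceding nodes include $i-O(1)$ terms of orders $e^{4\rho},e^{8\rho},\dots$. The remaining factors are bounded away from zero and approach one geometrically, so their product is bounded below uniformly in $N$.

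Since $\sum_iy_i^2e^{-ci^2}<\infty$, it follows that $|\varphi_N(x)|\le K|w_N(x)|/(1+|x|)$ on all circles $|x|=R_k$. Moreover $|w_N(x)|\le|w_s(-|x|)|$. By (11), the functions $\varphi_N$ satisfy (10) with a common constant.

By the maximum principle and Montel's theorem, a subsequence converges locally uniformly on $\mathbb C\setminus\{0\}$ to an admissible $h$. We may also assume that $t_N\to t\in[a,b]$. This pair has the required properties.

For every $L$ with $\rho$-lognormal moments, Lemma C.1 now gives

$$\mathbb E(L-t)_+\le\mathbb Eh(L)=\mathbb Eh(L_s)=\mathbb E(L_s-t)_+.$$

By Theorem 2.2, $\delta^\star(\varepsilon_j)=\bar\delta(\varepsilon_j)$ for $\varepsilon_j=\log t$.

Finally, given $\varepsilon$, take the largest $j$ with $2\rho(j+1)\le\varepsilon$. Then $\varepsilon-6\rho\le\varepsilon_j\le\varepsilon$. Both curves are nonincreasing, so

$$\delta^\star(\varepsilon)\le\delta^\star(\varepsilon_j)=\bar\delta(\varepsilon_j)\le\bar\delta(\varepsilon-6\rho).\qquad∎$$

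## Appendix D. Proofs for Sections 4 and 5

**Proof of Theorem 4.1.** *Upper bound.* Suppose that $\mathbf U(\mathbf Y)$ is nonzero, with its only nonzero row at step $t$. Put $\boldsymbol\Delta=\boldsymbol\Delta(\mathbf Y)$. Adding a multiple of $\boldsymbol\Delta$ to $\mathbf Y$ changes only row $t$ of $\mathbf{WY}$. The first $t$ rows of $\mathbf U$ are therefore unchanged, and single participation forces its later rows to be zero. So $\boldsymbol\Delta(\cdot)$ is constant on the line $\mathbf Y+\mathbb Z\boldsymbol\Delta$. These lines partition the set where $\mathbf U\ne0$.

On one such line, put $\rho'=\|\boldsymbol\Delta\|_F^2/(2\sigma^2)\le\rho$. The coordinate $u=\langle\boldsymbol\Delta,\mathbf Y\rangle/\|\boldsymbol\Delta\|_F^2$ ranges over a coset $c+\mathbb Z$. Its mass is proportional to $e^{-\rho'u^2}$, and $L=e^{\rho'(2u-1)}$. Hence

$$\mathbb E[f(L)\mid\text{the line}]=F_f(\rho',c).\tag{13}$$

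Where $\mathbf U=0$, we have $f(L)=0$. By (7) and Jensen's inequality, it suffices to prove that $F_f(\rho',c)\le S$, where $S=\sup_{c'}F_f(\rho,c')$.

We use a convolution argument of the kind familiar from lattice sampling [18]. Let $\gamma_\rho(u)=\sqrt{\rho/\pi}\,e^{-\rho u^2}$. Then $\gamma_{\rho'}(u)=\mathbb E\gamma_\rho(u+\xi)$ for a centered normal $\xi$ with variance $1/(2\rho')-1/(2\rho)$. The function $\hat f(a,b)=bf(a/b)$ is jointly convex, so

$$\begin{aligned}\sum_{u\in c+\mathbb Z}\hat f\big(\gamma_{\rho'}(u-1),\gamma_{\rho'}(u)\big)&\le\mathbb E\sum_{u\in c+\xi+\mathbb Z}\hat f\big(\gamma_\rho(u-1),\gamma_\rho(u)\big)\\&\le S\,\mathbb E\sum_{u\in c+\xi+\mathbb Z}\gamma_\rho(u)=S\sum_{u\in c+\mathbb Z}\gamma_{\rho'}(u).\end{aligned}$$

Dividing by the last sum proves the upper bound.

*Lower bound.* For `Honaker Full`, put $\mathbf X=\mathbf C^\top\mathbf C$. Its entries count common ancestors, so $X_{nn}=\ell$ and $X_{1n}=1$. For a column $y$ of $\mathbf Y$, let $v=\mathbf C^\top y\in\mathbb Z^n$. The corresponding column of $\mathbf{WY}$ is $\mathbf X^{-1}v$.

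The first $n-1$ outputs determine $v$ up to a multiple of $\mathbf{Xe}_n$. That multiple must be an integer, because $X_{1n}=1$. These outputs therefore determine $v_n$ modulo $\ell$. Every residue has positive probability, since $v_n$ is a sum of independent discrete Gaussians.

The adversary submits zeros for $n-1$ steps. At step $n$, it puts a one in $\mathbf G$ in the first column with $v_n\equiv i\pmod\ell$, if there is one. This happens with probability tending to one as $d\to\infty$. On that event, every line in (13) has $\rho'=\rho$ and $c=i/\ell$.

Also, $L$ is a function of the view, because $\mathbf C^\top\mathbf Y=\mathbf X\mathbf{WY}$. Hence $dP/dQ=L$, and the divergence tends to $F_f(\rho,i/\ell)$. Finally, $F_f(\rho,\cdot)$ is lower semicontinuous by Fatou's lemma, so $\max_iF_f(\rho,i/\ell)\to S$ as $\ell\to\infty$. ∎

**Proof of Proposition 5.1.** On the lattice $R^{-1}\mathbb Z^{m\times d}$, the proofs of Lemma B.1 and (8) apply to every $k\in R^{-1}\mathbb Z$. Write the resulting variable $\tilde L$ as $e^{\rho(2u-1)}$. Then $\mathbb Ee^{2\rho ku}=e^{\rho k^2}$ for all such $k$.

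Put $\rho'=\rho/R^2$. The variable $L'=e^{\rho'(2Ru-1)}$ has $\rho'$-lognormal moments. By (12),

$$e^{-\rho\alpha(\alpha-1)}\,\mathbb E\tilde L^\alpha=e^{-\rho'R\alpha(R\alpha-1)}\,\mathbb E(L')^{R\alpha}\le\Gamma_{\rho'}(R\alpha).$$

Since $|\sin\pi R\alpha|\le\pi R(\alpha-1)$, this gives

$$D_\alpha(P\|Q)\le\alpha\rho+R\,g(\rho/R^2)\le\alpha\big(\rho+R\,g(\rho/R^2)\big).$$

Substituting the product formula for $g$ from Appendix C.2 completes the proof. ∎
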